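# A sharp lower bound for the convergence factor of augmented Newton

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\lambda_*$ be a simple eigenvalue of an analytic $n\times n$ matrix function $T$, and let $\lambda_k$ be the iterates of the augmented Newton method. The quotients $c_k=(\lambda_{k+1}-\lambda_*)/(\lambda_k-\lambda_*)^2$ depend on the normalization vector. Jarlebring found one vector for which they tend to the convergence factor $c_*$ of the method of successive linear problems. We determine exactly how much can be gained with other normalizations.

We prove a lower bound for the limiting geometric mean of $|c_k|$. It holds for almost every starting point near the eigenpair, and for every normalization that is constant or a real-analytic function of the current iterate. A constant vector always attains it. For generic $T$ the bound is
$$\min_{S\subseteq\{2,\dots,n\}}\frac{\bigl|c_*+\sum_{j\in S}1/\mu_j\bigr|}{1+|S|},$$
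where $0,\mu_2,\dots,\mu_n$ are the eigenvalues of the pencil $T(\lambda_*)-\mu T'(\lambda_*)$. Such a normalization can raise the order above two, for almost every nearby start, exactly when the bound vanishes. Deciding whether it vanishes is NP-hard, even for real symmetric hyperbolic quadratic problems.

*Key words:* nonlinear eigenvalue problems, augmented Newton, normalization, convergence factors, subset sum

## 1 Introduction

Consider a matrix $T(\lambda)\in\mathbb C^{n\times n}$, $n\ge2$, with analytic entries, and the nonlinear eigenvalue problem
$$T(\lambda)v=0.\tag{1}$$
Throughout, $\lambda_*$ is a simple zero of $\det T$. Its right and left eigenvectors $v$ and $w$ are scaled so that $w^HT'(\lambda_*)v=1$.

Newton's method applied to (1) together with a condition $d^Hv=1$ is known as *augmented Newton* [13,16]. If the normalization vector is allowed to change between steps, the method reads
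$$\hat v_k=T(\lambda_k)^{-1}T'(\lambda_k)v_k,\qquad \lambda_{k+1}=\lambda_k-\frac{d_k^Hv_k}{d_k^H\hat v_k},\tag{2}$$
with $v_{k+1}$ any nonzero multiple of $\hat v_k$. By a *normalization rule* we mean a choice $d_k=d(\lambda_k,v_k)$ with three properties:

- the function $d$ is real-analytic near $(\lambda_*,v)$;
- its direction does not depend on the scaling of $v_k$;
- $d(\lambda_*,v)^Hv\neq0$.

Constant vectors with $d^Hv\ne0$ are rules, and so is the common choice $d_k=v_k$.

We study the quantities
$$c_k:=\frac{\lambda_{k+1}-\lambda_*}{(\lambda_k-\lambda_*)^2},\qquad \kappa:=\lim_{k\to\infty}|c_0c_1\cdots c_{k-1}|^{1/k},\tag{3}$$
and call $\kappa$ the *mean convergence factor*. It equals $|\lim c_k|$ when that limit exists, and it never exceeds $\limsup|c_k|$. By *order* we mean the R-order $\liminf_k(-\log|\lambda_k-\lambda_*|)^{1/k}$. If some $\lambda_k$ equals $\lambda_*$, we put $\kappa=0$ and call the order infinite. "Almost every start" refers to Lebesgue measure on complex starting points in a sufficiently small neighborhood of the eigenpair. The neighborhood may depend on the rule.

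Jarlebring [7] proved that the method of successive linear problems (MSLP) has the convergence factor
$$c_*:=\tfrac12\,w^HT''(\lambda_*)v.$$
He also proved that augmented Newton has the same factor for the special vector $d_*^H=w^HT'(\lambda_*)$. For other vectors he obtained a limit relation containing the eigenvector increments, and he did not observe convergence of $c_k$. This leaves open whether $d_*$ is the best normalization, and how small the factor can be made. Our answers are as follows.

- The smallest convergence factor (Section 3):
  - For every $T$ we give a number $\gamma$ such that every rule has $\kappa\ge\gamma$ for almost every start. A constant vector attains $\gamma$.
  - Generically, the pencil $T(\lambda_*)-\mu T'(\lambda_*)$ has distinct eigenvalues $0,\mu_2,\dots,\mu_n$, whose left eigenvectors $w_j$ satisfy $w_j^HT''(\lambda_*)v\neq0$ for $j\ge2$. In that case
  $$\gamma=\min_{S\subseteq\{2,\dots,n\}}\frac{\bigl|c_*+\sum_{j\in S}1/\mu_j\bigr|}{1+|S|}.\tag{4}$$
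  Each subset $S$ has its own special normalization vector, and $d_*$ belongs to the empty set.
- Convergence orders (Section 4):
  - If $\gamma>0$, every rule has order exactly two for almost every start. If $\gamma=0$, a constant vector gives an order above two.
  - For a family of hyperbolic quadratic problems we find the largest order that a constant vector gives for almost every start. It is determined by the smallest solution of a subset sum problem.
  - Deciding whether $\gamma=0$ is NP-hard.

Section 2 contains the error analysis behind these results. In Section 5 we give a random family for which $\gamma$ is exponentially small in $n$ with high probability, while $c_*$ is fixed.

The work closest to ours is [7]. For residual inverse iteration, the dependence of the linear convergence factor on a free vector was analyzed in [9], and related quasi-Newton methods are treated in [8]. Convergence orders of inexact Newton-type methods are established in [14]. Tapia and Whitley [15] showed that normalization can affect the order: their projected Newton method has order $1+\sqrt2$ for the linear symmetric problem, where $\gamma=0$. To our knowledge, the minimum of the factor over all normalizations has not been determined before.

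Several ideas are borrowed. Dividing $\lambda-\lambda_*$ out of one column of $T$ is a nonequivalence deflation [6]. Lemma 2 is an asymptotic result of a standard type for perturbed linear difference equations [1]. Theorem 4 uses pole placement and pole-zero cancellation from linear systems theory [10]. The fact that a root radius under one affine constraint is minimized by a single multiple root is studied in general in [2]; we need only the elementary case of a prescribed sum of roots.

## 2 Convergence factors for a given normalization

We first simplify the coordinates. Let the columns of $V_2$ be a basis of the null space of $w^HT'(\lambda_*)$, and put
$$V=(v,\;V_2),\qquad W=\bigl(T'(\lambda_*)v,\;T(\lambda_*)V_2\bigr).$$
Both matrices are invertible because $\lambda_*$ is simple, and the first row of $W^{-1}$ is $w^H$. The errors $\lambda_k-\lambda_*$ do not change if $T(\lambda)$, $v_k$ and $d_k^H$ are replaced by $W^{-1}T(\lambda_*+\lambda)V$, $V^{-1}v_k$ and $d_k^HV$. We may therefore assume that $\lambda_*=0$, $v=w=e_1$ and
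$$T(0)=\begin{pmatrix}0&0\\0&I\end{pmatrix},\qquad T'(0)=\begin{pmatrix}1&0\\0&N\end{pmatrix},\qquad \tfrac12T''(0)e_1=\begin{pmatrix}c_*\\b\end{pmatrix}.\tag{5}$$
Since $\det(T(0)-\mu T'(0))=-\mu\det(I-\mu N)$, the eigenvalues of $N$ are the numbers $1/\mu_j$, with $1/\infty=0$.

We scale the vectors in (2) and collect the errors in one vector:
$$v_k=\begin{pmatrix}1\\ \xi_k\end{pmatrix},\qquad x_k:=\begin{pmatrix}\lambda_k\\ \xi_k\end{pmatrix},\qquad d_k^H=\bigl(1,\;g(x_k)\bigr).$$
The row vector $g(x)$ is real-analytic near $0$. We write $g$ for $g(0)$ and define
$$L:=\begin{pmatrix}c_*&-g\\ b&N\end{pmatrix}.\tag{6}$$

**Lemma 1 (Error recurrence)** *There are a scalar function $\theta$ and a matrix function $M$, real-analytic near $0$, such that $\theta(0)=1$, $M(0)=L$ and*
$$x_{k+1}=\lambda_k\,\theta(x_k)\,M(x_k)\,x_k.\tag{7}$$
*If the normalization vector is constant and $\lambda$ denotes the first entry of $x$, then*
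$$M(x)=L+\lambda L_1+O(|\lambda|\,\|x\|).$$
*The matrix $L_1$ satisfies $L_1u=T''(0)u-\nu^2u$ whenever $Lu=\nu u$ and $e_1^Tu=0$.*

**Proof.** By (5) we can write $T=\tilde TD$, where $D(\lambda)=\operatorname{diag}(\lambda,I)$, $\tilde T$ is analytic and $\tilde T(0)=I$. Let $K=\tilde T^{-1}\tilde T'$. Then
$$K(0)=\begin{pmatrix}c_*&0\\b&N\end{pmatrix},\qquad T^{-1}T'=D^{-1}(KD+D').$$
We drop the index $k$ and partition $K(\lambda)x$ into its first entry $\zeta_1$ and the remaining part $\zeta_2$. Since $D(\lambda_k)v_k=x_k$ and $D'v_k=e_1$, the vector $\hat v_k$ has the parts $(1+\zeta_1)/\lambda$ and $\zeta_2$. Hence (2) becomes
$$\lambda_+=\lambda\,\frac{\zeta_1+\lambda g(x)\zeta_2-g(x)\xi}{1+\zeta_1+\lambda g(x)\zeta_2},\qquad \xi_+=\frac{\lambda\,\zeta_2}{1+\zeta_1}.$$
This is (7) with $\theta=1/(1+\zeta_1)$ and
$$M(x)=\operatorname{diag}(\omega,I)\Bigl[K(\lambda)+\lambda e_1(0,g(x))K(\lambda)-e_1(0,g(x))\Bigr],$$
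where
$$\omega=\frac{1+\zeta_1}{1+\zeta_1+\lambda g(x)\zeta_2}=1+O(|\lambda|\,\|x\|).$$

For constant $g$ we obtain $L_1=K'(0)+e_1(0,g)K(0)$, and $K'(0)=\tilde T''(0)-K(0)^2$. Suppose $Lu=\nu u$ and $e_1^Tu=0$. Then $(0,g)u=0$, $K(0)u=\nu u$ and $\tilde T(\lambda)u=T(\lambda)u$. The formula for $L_1u$ follows. □

The scalar factor in (7) can be split off. Define
$$y_0=x_0,\qquad y_{k+1}=M(x_k)y_k,\qquad \eta_k=e_1^Ty_k.$$
Induction gives $x_k=y_k\prod_{j<k}\lambda_j\theta(x_j)$. As long as $\lambda_k\ne0$, we therefore have
$$\lambda_k=\eta_k\prod_{j<k}\lambda_j\theta(x_j),\qquad c_k=\theta(x_k)\,\frac{\eta_{k+1}}{\eta_k}.\tag{8}$$

For a nonzero row vector $\ell$ let $\rho(\ell):=\lim_k\|\ell L^k\|^{1/k}$. The Jordan form of $L$ shows that this limit exists and equals the largest modulus of a pole of $\ell(zI-L)^{-1}$.

**Lemma 2 (Comparison with the powers of $L$)** *There are a ball $B$ centered at $0$ and a bi-Lipschitz map $\psi$ from $B$ into $\mathbb C^n$ with the following properties.*

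*(a) For every $x_0\in B$ we have $\|x_k\|\le2^{-2^k}$, the norms $\|y_k\|$ grow at most geometrically, and*
$$y_k=L^k\psi(x_0)+o(\varepsilon^k)\quad\text{for every }\varepsilon>0.\tag{9}$$

*(b) For every nonzero row vector $\ell$ and almost every $x_0\in B$, we have $|\ell y_k|^{1/k}\to\rho(\ell)$. If $\rho(\ell)>0$, then for almost every $x_0\in B$ no $\ell y_k$ is zero.*

**Proof.** The map $F(x)=\lambda\theta(x)M(x)x$ is smooth and vanishes to second order at $0$. On a fixed ball we can therefore choose $C\geq1$ such that $\|M\|\le C$, $\operatorname{Lip}(M)\le C$ and
$$\|F(x)-F(x')\|\le C\max(\|x\|,\|x'\|)\,\|x-x'\|.$$
Let $B$ be a smaller ball, of radius $\delta\le1/(2C)$. Put $\sigma_k=2^{1-2^k}$ and $f_k=(M(x_k)-L)y_k$. As functions of $x_0\in B$, the vectors $x_k$, $y_k$ and $f_k$ vanish at $0$. Induction gives
$$\operatorname{Lip}(x_k)\le\sigma_k,\qquad \|y_k\|\le C^k\delta,\qquad \operatorname{Lip}(y_k)\le(2C)^k,$$
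and consequently $\operatorname{Lip}(f_k)\le\delta\sigma_k(2C)^{k+1}$. In particular $\|x_k\|\le\delta\sigma_k\le2^{-2^k}$.

Let $L^D$ be the Drazin inverse of $L$, and define
$$\psi(x_0)=x_0+\sum_{j\ge0}(L^D)^{j+1}f_j.$$
The sum has Lipschitz constant at most $\delta\sum_j(2C\|L^D\|)^{j+1}\sigma_j$. We take $\delta$ so small that this is at most $1/2$. Then $\psi$ is bi-Lipschitz.

From $y_{k+1}=Ly_k+f_k$ we obtain $y_k=L^kx_0+\sum_{j<k}L^{k-1-j}f_j$. For $j<k-n$ we have $L^k(L^D)^{j+1}=L^{k-1-j}$. Hence, for $k\ge n$,
$$y_k-L^k\psi(x_0)=\sum_{j=k-n}^{k-1}L^{k-1-j}f_j-L^k\sum_{j\ge k-n}(L^D)^{j+1}f_j.$$
The bound on $f_j$ now proves (9).

If $\rho(\ell)=0$, then $\ell L^n=0$ and (b) follows from (9). Suppose $\rho(\ell)>0$. Since $\psi$ is bi-Lipschitz, the set of $x_0\in B$ with $|\ell L^k\psi(x_0)|<\|\ell L^k\|/k$ has measure $O(k^{-2})$. By the Borel–Cantelli lemma, almost every $x_0$ satisfies
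$$\|\ell L^k\|/k\le|\ell L^k\psi(x_0)|\le2\delta\,\|\ell L^k\|$$
for all large $k$. Together with (9), this gives the limit.

Finally, $\ell y_k$ is a real-analytic function of $x_0\in B$ whose linear part $\ell L^kx_0$ is not identically zero. Its zero set therefore has measure zero. □

**Theorem 3 (Mean convergence factor)** *For a normalization rule $d$ let $r(d):=\rho(e_1^T)$. Then $\kappa=r(d)$ for almost every start. If $r(d)>0$, the order is exactly two for almost every start.*

**Proof.** By Lemma 2(a), the product $\prod_j\theta(x_j)$ converges to a nonzero limit. By (8),
$$c_0\cdots c_{k-1}=\frac{\eta_k}{\eta_0}\prod_{j<k}\theta(x_j).$$
The first claim is therefore Lemma 2(b) with $\ell=e_1^T$.

Let $\Lambda_k:=-\log|\lambda_k|$. Lemma 2(a) and (8) give
$$\Lambda_k\ge2^k\log2,\qquad \Lambda_k=\sum_{j<k}\Lambda_j-\log|\eta_k|+O(1).\tag{10}$$
If $r(d)>0$, then for almost every start all $\Lambda_k$ are finite and $\log|\eta_k|=O(k)$. Hence $\Lambda_{k+1}=2\Lambda_k+O(k)$. Thus $\Lambda_k=O(2^k)$, and the order is two. □

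## 3 The smallest convergence factor

It remains to minimize $r(d)$ over the row $g$ in (6). The trace of $L$ does not depend on $g$. However, a special $g$ can make some eigenvalues of $L$ disappear from $e_1^T(zI-L)^{-1}$, and only the remaining ones affect $\lambda_k$. This choice of which eigenvalues to keep is the source of the subsets in (4).

Let $m$ be the monic polynomial of least degree with $m(N)b=0$. For a monic divisor $q$ of $m$, with zeros counted by multiplicity, put
$$\tau(q):=\frac{c_*+(\text{sum of the zeros of }q)}{1+\deg q}.$$
We call a zero $\nu$ of $q$ of multiplicity $j$ *obstructed* if
$$(N-\nu I)^{j-1}b\in\operatorname{range}\,(N-\nu I)^j.$$
This can only happen when $N$ is not diagonalizable. Let $\beta(q)$ be the largest modulus of an obstructed zero, with $\beta(q)=0$ if there is none. Define
$$\gamma:=\min_{q\mid m}\ \max\{|\tau(q)|,\ \beta(q)\}.\tag{11}$$

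**Theorem 4 (Sharp lower bound)** *Let $\lambda_*$ be a simple eigenvalue of the analytic matrix function $T$.*

*(a) Every normalization rule satisfies $r(d)\ge\gamma$. Thus $\limsup|c_k|\ge\kappa\ge\gamma$ for almost every start for which the iteration does not terminate, and termination has measure zero if $\gamma>0$.*

*(b) For every monic divisor $q$ of $m$ there is a constant vector $d_q$ with $r(d_q)\le\max\{|\tau(q)|,\beta(q)\}$. In particular, a constant vector gives $\kappa=\gamma$ for almost every start.*

*(c) If $q$ has no obstructed zero, then the vector $d_q$ gives $e_1^T(L-\tau(q)I)^{1+\deg q}=0$. If also $\tau(q)\ne0$, then $c_k\to\tau(q)$ for almost every start.*

**Proof.** Block elimination in (6) gives
$$e_1^T(zI-L)^{-1}=\frac{\bigl(1,\;-g(zI-N)^{-1}\bigr)}{z-c_*+g(zI-N)^{-1}b}.\tag{12}$$
For an eigenvalue $\nu$ of $N$, let $E$ be its spectral projector and let $R=N-\nu I$. The principal part of $g(zI-N)^{-1}$ at $\nu$ is
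$$\sum_{i\ge1}gER^{i-1}(z-\nu)^{-i}.\tag{13}$$

(a) Write $g(zI-N)^{-1}b=h/q$ in lowest terms, with $q$ monic. Then $\deg h<\deg q$, where $h=0$ and $q=1$ is allowed. Moreover $q$ divides $m$, because $m(z)(zI-N)^{-1}b$ is a polynomial. The first entry of (12) is
$$\frac q\chi,\qquad \chi:=(z-c_*)q+h.$$
The polynomials $q$ and $\chi$ are coprime, so every zero of $\chi$ is a pole of (12). Adding $h$ does not change the two leading coefficients of $(z-c_*)q$. The mean of the zeros of $\chi$ is therefore $\tau(q)$, and $r(d)\ge|\tau(q)|$.

Now let $\nu$ be an obstructed zero of $q$ of multiplicity $j$. Since $h/q$ has a pole of exact order $j$ at $\nu$, (13) gives $gER^{j-1}b\ne0$. Since $R^{j-1}b$ lies in the range of $R^j$, it follows that $gER^j\ne0$. Thus $g(zI-N)^{-1}$ has a pole of order greater than $j$ at $\nu$, while $q/\chi$ has a zero of exact order $j$ there. Hence $\nu$ is a pole of (12), and $r(d)\ge\beta(q)$.

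This proves $r(d)\ge\gamma$. The remaining statements follow from Theorem 3 and Lemma 2(b).

(b) Let $s=1+\deg q$ and $\tau=\tau(q)$, and put
$$h:=(z-\tau)^s-(z-c_*)q.$$
The two terms are monic of degree $s$ and their zeros have the same sum. Hence $h/q$ is strictly proper. Let $\nu$ be a zero of $q$ of multiplicity $j$, and let $\sum_{i=1}^jh_{\nu i}(z-\nu)^{-i}$ be the principal part of $h/q$ at $\nu$. We choose a row $g_\nu=g_\nu E$ such that
$$g_\nu R^{i-1}b=h_{\nu i}\quad(i\le j),\qquad g_\nu R^{i-1}b=0\quad(i>j).$$
This is possible because the nonzero vectors among $Eb,REb,R^2Eb,\dots$ are linearly independent, and there are at least $j$ of them since $q\mid m$.

If $\nu$ is not obstructed, we can also require $g_\nu R^j=0$. Indeed, $b,Rb,\dots,R^{j-1}b$ are then independent modulo the range of $R^j$. Otherwise a nontrivial relation, multiplied by a suitable power of $R$, would put $R^{j-1}b$ in that range. The condition $g_\nu R^j=0$ implies $g_\nu=g_\nu E$, because the range of $R^j$ contains that of $I-E$.

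Let $g=\sum_\nu g_\nu$ and $d_q^H=(1,g)$. By (13) we have $g(zI-N)^{-1}b=h/q$, so (12) becomes
$$e_1^T(zI-L)^{-1}=\frac{\bigl(q,\;-q\,g(zI-N)^{-1}\bigr)}{(z-\tau)^s}.\tag{14}$$
The numerator can have poles only at obstructed zeros of $q$. This proves the bound on $r(d_q)$. For a minimizing $q$, part (a) and Theorem 3 give $\kappa=\gamma$.

(c) Without obstructed zeros, the numerator in (14) is a polynomial. Hence $e_1^T(L-\tau I)^s=0$. If $\tau\neq0$, it follows that $e_1^TL^k\psi(x_0)=P(k)\tau^k$ for a polynomial $P$. For almost every $x_0$ we have $P(0)=e_1^T\psi(x_0)\ne0$, and no $\eta_k$ vanishes. By (9), $\eta_k=\tau^k(P(k)+o(1))$. Now (8) gives $c_k\to\tau$. □

**Corollary 5 (Subset sum formula)** *Suppose $N$ is diagonalizable. Let $\Sigma$ be the set of eigenvalues of $N$ in whose eigenspaces $b$ has a nonzero component. Then*
$$\gamma=\min_{S\subseteq\Sigma}|\tau_S|,\qquad \tau_S:=\frac{c_*+\sum_{\nu\in S}\nu}{1+|S|}.$$
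*In particular, (4) holds under the assumptions stated there.*

**Proof.** Here $m=\prod_{\nu\in\Sigma}(z-\nu)$. For $\nu\in\Sigma$, the vector $b$ is not in the range of $N-\nu I$, so no zero is obstructed. Under the assumptions of (4), the eigenvalues $1/\mu_j$ of $N$ are distinct, and $w_j^HT''(\lambda_*)v\neq0$ says that $1/\mu_j\in\Sigma$. □

Suppose $N=\operatorname{diag}(\nu_2,\dots,\nu_n)$ has distinct entries and every $b_j$ is nonzero. Identify subsets of $\Sigma$ with subsets of $\{2,\dots,n\}$. Taking residues of $h/q$ gives the vector of Theorem 4(b) explicitly. It is $d_S^H=(1,g)$ with
$$g_j=\frac{(\nu_j-\tau_S)^{1+|S|}}{b_j\prod_{i\in S\setminus\{j\}}(\nu_j-\nu_i)}\quad(j\in S),\qquad g_j=0\quad(j\notin S).\tag{15}$$
The empty set gives $g=0$, which is the vector $d_*$ of [7].

**Remark 6 (Generic normalizations)** *Like $d_*$, the optimal vectors depend on the solution. Theorem 4 is thus a limit on what a rule can achieve, and not an algorithm. In the setting of (15), every $g$ without zero entries has $q=m$ in the proof of Theorem 4(a). With $\phi=\det T=\lambda\det\tilde T$ this gives*
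$$r(d)\ \ge\ \frac{|c_*+\operatorname{tr}N|}{n}=\frac1n\left|\frac{\phi''(\lambda_*)}{2\phi'(\lambda_*)}\right|.$$
*Outside $n-1$ hyperplanes of vectors, augmented Newton can therefore improve on the factor of Newton's method for $\det T$ by at most a factor $n$.*

**Remark 7 (The hypotheses)** *The term $\beta(q)$ cannot be omitted from (11). Let $N$ be a $2\times2$ Jordan block with eigenvalue $\nu\ne0$, let $b$ be its eigenvector, and let $c_*=-\nu$. Then $\tau(m)=0$, but $\gamma=|\nu|$.*

*The bound also does not extend to normalizations that depend explicitly on $k$. Let $n=2$ and $c_*=b=N=1$, so that $\gamma=1$. Use $g=-1$ in even steps and $g=1$ in odd steps. The product of the two matrices (6) over an even step and the following odd step has zero first row. Hence $\eta_{2k+2}=O(\|x_{2k}\|\,\|y_{2k}\|)$, and the geometric means in (3) tend to zero along the even indices.*

## 4 Convergence orders

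We now treat the case $\gamma=0$. For $s\ge1$ let $p_s$ be the unique root larger than two of
$$p^s(p-2)=p-1,\qquad\text{or equivalently}\qquad \sum_{i\ge1}p^{-i}+p^{-s}=1.\tag{16}$$
These numbers decrease to two, and $p_1\approx2.618$, $p_2\approx2.247$, $p_3\approx2.118$.

**Theorem 8 (Orders above two)** *Let $d$ be a constant vector with $r(d)=0$, and let $s\le n$ be the least integer with $e_1^TL^s=0$. Then the order is at least $p_s$ for every start in $B$. Suppose in addition that $L$ has an eigenvector $u$, belonging to a nonzero eigenvalue, such that in the coordinates (5)*
$$e_1^TL^{s-1}T''(0)u\ne0.\tag{17}$$
*Then the order is exactly $p_s$ for almost every start.*

**Proof.** By (7), $|\lambda_j|=O(|\lambda_k|\,\|x_k\|)$ for all $j>k$. Lemma 1 therefore gives
$$M(x_k)=L+\lambda_kL_1+O(|\lambda_k|\,\|x_k\|),\qquad M(x_j)=L+O(|\lambda_k|\,\|x_k\|)\quad(j>k).$$
Multiply $s$ consecutive matrices and use $e_1^TL^s=0$. With $\ell:=e_1^TL^{s-1}L_1$ we find
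$$\eta_{k+s}=\lambda_k\bigl(\ell y_k+O(\|x_k\|\,\|y_k\|)\bigr),\tag{18}$$
uniformly in $k$ and $x_0$.

For the lower bound we may assume that no $\lambda_k$ is zero. Since $\|y_k\|$ grows at most geometrically, (10) and (18) give
$$\Lambda_k\ \ge\ \sum_{j<k}\Lambda_j+\Lambda_{k-s}-O(k).\tag{19}$$
Let $2<p<p_s$. By (16) and the first inequality in (10), we can choose $\varepsilon\in(0,1)$ and $k_0\ge s$ such that
$$\sum_{i=1}^{k_0}p^{-i}+(1-\varepsilon)p^{-s}\ge1$$
and the error term in (19) is at most $\varepsilon\Lambda_{k-s}$ for $k\ge k_0$. Choose $\alpha>0$ with $\Lambda_j\ge\alpha p^j$ for $j<k_0$. By (19) and induction, this bound holds for all $j$. The order is therefore at least $p_s$.

Now assume (17), and let $Lu=\nu u$ with $\nu\ne0$. From $0=e_1^TL^su=\nu^se_1^Tu$ we get $e_1^Tu=0$. Lemma 1 then gives
$$\ell u=e_1^TL^{s-1}T''(0)u\ne0.$$
Hence $\ell L^ku=\nu^k\ell u\neq0$, and $\rho(\ell)\ge|\nu|>0$.

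We claim that no $\eta_k$ vanishes identically as a function of $x_0$. For $k<s$ its linear part $e_1^TL^kx_0$ is nonzero. For larger indices we use induction and (18). There $\lambda_k\ne0$ almost everywhere by (8). The bracket is $\ell L^kx_0+O(\|x_0\|^2)$, which is nonzero on an open set. This proves the claim, and by real-analyticity all $\lambda_k$ are nonzero for almost every start.

By Lemma 2, for almost every start $|\ell y_k|^{1/k}\to\rho(\ell)>0$, while the remainder in (18) decays faster than every geometric sequence. Thus $\log|\eta_{k+s}|=-\Lambda_k+O(k)$, and (10) gives
$$\Lambda_k=\sum_{j<k}\Lambda_j+\Lambda_{k-s}+O(k).$$
For $p>p_s$ choose $\varepsilon>0$ with $\sum_{i\ge1}p^{-i}+(1+\varepsilon)p^{-s}\le1$. The same induction as before gives $\Lambda_k=O(p^k)$. Hence the order equals $p_s$. □

**Corollary 9 (When the order can be raised)** *If $\gamma>0$, every normalization rule has order exactly two for almost every start. If $\gamma=0$, some constant vector gives order at least $p_n>2$ for every start near the eigenpair.*

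**Proof.** Combine Theorems 3, 4 and 8. □

The two cases can be hard to tell apart, even for problems with real symmetric coefficients and a real spectrum. Let $\mathbf 1$ be the vector of ones, and consider
$$T(\lambda)=\lambda^2\,t\,(I+\mathbf 1\mathbf 1^T)+\lambda\operatorname{diag}(2,a_2,\dots,a_n)-\operatorname{diag}(0,1,\dots,1),\tag{20}$$
where $t>0$ and the $a_j$ are distinct real numbers. It has the simple eigenvalue $\lambda_*=0$. If all $a_j$ are positive, then the first two coefficients are positive definite and the constant term is negative semidefinite. The problem is then hyperbolic.

**Theorem 10 (Hyperbolic quadratic problems)** *For the eigenvalue $0$ of (20), we have $c_*=t$ and*
$$\gamma=\min_{S\subseteq\{2,\dots,n\}}\frac{\bigl|t-\sum_{j\in S}a_j\bigr|}{1+|S|}.\tag{21}$$
*Suppose now that all $a_j$ are positive.*

*(a) Let $t<a_2+\dots+a_n$ be a subset sum of the $a_j$, and let $s-1$ be the least size of a subset with sum $t$. Then the largest order that a constant vector gives for almost every start is exactly $p_s$.*

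*(b) For integer data it is NP-hard to decide whether $\gamma=0$. It is therefore NP-hard to decide whether a normalization rule can raise the order above two, and to approximate $\gamma$ within any factor.*

**Proof.** Multiplying (20) from the left by $\operatorname{diag}(1/2,-I)$ gives the form (5) with
$$c_*=t,\qquad N=-\operatorname{diag}(a_2,\dots,a_n),\qquad b=-t\mathbf 1.$$
Corollary 5 gives (21). For (b), note that $\gamma=0$ exactly when $t$ is a subset sum of the $a_j$. Deciding this for a set of distinct positive integers is NP-complete [3, Section 34.5.5].

For (a), Theorem 3 shows that only vectors with $r(d)=0$ can give an order above two. Take such a vector, and let $S=\{j:g_j\ne0\}$ and $s'=1+|S|$. In the proof of Theorem 4(a) we then have $q=\prod_{j\in S}(z+a_j)$ and $\chi=z^{s'}$. It follows that $\sum_{j\in S}a_j=t$. The polynomial $h=\chi-(z-t)q$ determines $g$, so the vector is $d_S$ from (15). Conversely, every subset with sum $t$ gives $r(d_S)=0$.

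For such a vector, (14) gives $e_1^TL^{s'}=0$ and $e_1^T(zI-L)^{-1}e_1=q(z)/z^{s'}$. Comparing coefficients of $z^{-s'}$, we find
$$e_1^TL^{s'-1}e_1=q(0)=\prod_{j\in S}a_j\ne0.$$
Thus $s'$ is the integer in Theorem 8.

Since $t<a_2+\dots+a_n$, there is an index $i\in\{2,\dots,n\}$ outside $S$. For this index $Le_i=-a_ie_i$. In the coordinates (5), the $i$th column of $T''(0)$ is
$$T''(0)e_i=2Le_1-te_1-2te_i.$$
Consequently $e_1^TL^{s'-1}T''(0)e_i=-t\,q(0)\ne0$, which is (17). The vector $d_S$ therefore gives order exactly $p_{s'}$ for almost every start. This number is largest when $S$ is smallest. □

## 5 Examples

The values below are exact consequences of the formulas above.

**Example 1 (The eight special vectors)** *Take (20) with $n=4$, $(a_2,a_3,a_4)=(1,2,4)$ and $t=5/2$. By Theorem 4(c), each vector $d_S$ has a convergence factor for almost every start:*

| $\{a_j:j\in S\}$ | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{4\}$ | $\{1,2\}$ | $\{1,4\}$ | $\{2,4\}$ | $\{1,2,4\}$ |
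|---|---|---|---|---|---|---|---|---|
| $\lim c_k$ | $5/2$ | $3/4$ | $1/4$ | $-3/4$ | $-1/6$ | $-5/6$ | $-7/6$ | $-9/8$ |

*The first column is the factor of MSLP and of $d_*=e_1$, and it is the worst of the eight. The optimum $\gamma=1/6$ is attained by $d=(540,\,125,\,-1331,\,0)^T$, for which $\chi=(z+1/6)^3$. No normalization rule has a smaller mean factor. By Remark 6, every constant vector without zero entries has $\kappa\ge9/8$.*

**Example 2 (Non-integer orders)** *Keep the same $a_j$ and let $t=3=1+2$. Formula (15) gives $d=(3,\,1,\,-8,\,0)^T$, and*
$$e_1^TL=(3,-\tfrac13,\tfrac83,0),\qquad e_1^TL^2=(2,-\tfrac23,\tfrac83,0),\qquad e_1^TL^3=0.$$
*For almost every start the order is $p_3\approx2.118$, and no constant vector does better. For $t=4$ a single number suffices, and the best order is $p_2\approx2.247$. For $t=5/2$ every rule has order two.*

**Example 3 (Random problems)** *Fix $t\in(0,1]$, and let $a_2,\dots,a_n$ in (20) be independent and uniform on $[-1,1]$. We use Lueker's theorem [12] in the form stated in [4, Theorem 1]. There is a universal constant $C$ such that, if $\varepsilon\in(0,1/3)$ and $n-1\ge C\log(1/\varepsilon)$, then with probability at least $1-\varepsilon$ every point of $[-1,1]$ lies within $\varepsilon$ of a subset sum of the $a_j$. By (21), for all large $n$,*
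$$\gamma\le e^{-(n-1)/C}\qquad\text{with probability at least }1-e^{-(n-1)/C}.$$
*The factor of MSLP and of $d_*$ equals $t$ for every $n$. In this family the best normalization is therefore exponentially better than $d_*$.*

## 6 Conclusions

At a simple eigenvalue, the smallest mean convergence factor that a normalization rule gives for almost every nearby start is the number $\gamma$ in (11). A constant vector attains it, so real-analytic dependence on the current iterate cannot lower it. For generic problems, the special vector of [7] is one of $2^{n-1}$ candidates, and finding the best one is a subset sum problem. The same problem decides whether an order above two is possible.

These statements are local and asymptotic, and they assume exact arithmetic. They do not cover multiple eigenvalues, or normalizations that depend on the step number or on earlier iterates. Remark 7 shows that dependence on the step number requires a different bound.

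## References

[1] Z. Benzaid, D. A. Lutz, Asymptotic representation of solutions of perturbed systems of linear difference equations, Stud. Appl. Math. 77 (1987) 195–221.

[2] V. D. Blondel, M. Gürbüzbalaban, A. Megretski, M. L. Overton, Explicit solutions for root optimization of a polynomial family with one affine constraint, IEEE Trans. Automat. Control 57 (12) (2012) 3078–3089.

[3] T. H. Cormen, C. E. Leiserson, R. L. Rivest, C. Stein, Introduction to Algorithms, 3rd ed., MIT Press, 2009.

[4] A. C. W. da Cunha, F. d'Amore, F. Giroire, H. Lesfari, E. Natale, L. Viennot, Revisiting the random subset sum problem, arXiv:2204.13929.

[5] S. Güttel, F. Tisseur, The nonlinear eigenvalue problem, Acta Numer. 26 (2017) 1–94 (general background on (1) and (2)).

[6] J.-S. Guo, W.-W. Lin, C.-S. Wang, Numerical solutions for large sparse quadratic eigenvalue problems, Linear Algebra Appl. 225 (1995) 57–89.

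[7] E. Jarlebring, Convergence factors of Newton methods for nonlinear eigenvalue problems, Linear Algebra Appl. 436 (2012) 3943–3953.

[8] E. Jarlebring, A. Koskela, G. Mele, Disguised and new quasi-Newton methods for nonlinear eigenvalue problems, Numer. Algorithms 79 (2018) 311–335.

[9] E. Jarlebring, W. Michiels, Analyzing the convergence factor of residual inverse iteration, BIT 51 (2011) 937–957.

[10] T. Kailath, Linear Systems, Prentice-Hall, 1980.

[11] J. M. Ortega, W. C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, SIAM, 2000 (Chapter 9 for R-orders).

[12] G. S. Lueker, Exponentially small bounds on the expected optimum of the partition and subset sum problems, Random Structures Algorithms 12 (1998) 51–62.

[13] A. Ruhe, Algorithms for the nonlinear eigenvalue problem, SIAM J. Numer. Anal. 10 (1973) 674–689.

[14] D. B. Szyld, F. Xue, Local convergence analysis of several inexact Newton-type algorithms for general nonlinear eigenvalue problems, Numer. Math. 123 (2013) 333–362.

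[15] R. A. Tapia, D. L. Whitley, The projected Newton method has order $1+\sqrt2$ for the symmetric eigenvalue problem, SIAM J. Numer. Anal. 25 (1988) 1376–1382.

[16] H. Unger, Nichtlineare Behandlung von Eigenwertaufgaben, Z. Angew. Math. Mech. 30 (1950) 281–282.
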